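# The Inverse Norm Weighted Estimating Equations Have Exactly $n+1$ Solutions

Claude

*Autonomous unpublished manuscript*

## Abstract

The inverse norm weighted max-type test rests on a system of equations for a location vector and a diagonal scale matrix, whose solution has been assumed unique. We ask how many solutions the system has. For almost every sample of size $n\ge3$ there are at least $n-1$. For high-dimensional normal scale mixtures there are exactly $n+1$, with probability tending to one. One solution is stable, and each of the others is a saddle attached to a different observation. The reweighting iteration started at the sample mean and variances converges geometrically to the stable solution. When the scale matrix is held fixed, the same count holds in every dimension $p\ge3$, without moment conditions, provided that no observation has an appreciable share of the total precision. For random scales in fixed dimension we locate the exact tail exponent at which this conclusion fails.

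## 1 Introduction

Spatial signs give tests for high-dimensional location parameters that remain reliable under heavy tails. Feng, Liu and Ma (2021) showed that sum-type tests gain the most power when each sign is weighted by the inverse norm of its observation. Yan, Zhao and Feng (2025) found the same weight to be best for max-type tests. Their statistic uses estimates of location and scale defined by a weighted, diagonal version of the equations of Hettmansperger and Randles (2002). They assume that these equations have a unique solution, and note that existence, uniqueness and convergence of their algorithm are unproved.

The best weight is unusual in this respect. For a fixed scale and a weight $r^m$ with $m\ge0$, the location equation minimizes a convex function. For $m=-1$ the function becomes $\sum_i\log\|X_i-\theta\|$, which equals $-\infty$ at every observation. It is therefore natural to ask how many solutions a sample produces, and where they lie.

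The closest earlier work is geometric. Bauer, Catanese and Di Scala (2015) proved that the critical points of this logarithmic potential are isolated and have at most one negative Hessian direction. They also showed that there can be arbitrarily many local minima. In the plane, the critical points are the at most $n-1$ zeros of the derivative of a polynomial, and Hanin (2017) showed that a typical zero of a random polynomial is paired with a nearby critical point. In statistics, Reeds (1985) proved that the number of false local maxima of the Cauchy location likelihood is asymptotically Poisson. For a known centre, Romanov, Kur and Nadler (2022) proved concentration of the weights in Tyler's (1987) scatter estimator. To our knowledge, the number of solutions has not been determined for random data when $p\ge3$, and no count is known when the scale is also estimated.

In this paper we show that the uniqueness assumption fails for almost every sample, and that the correct count is $n+1$. We describe all the solutions and prove that the reweighting iteration finds the right one. Two of our tools adapt known ideas. Contraction in Hilbert's projective metric is classical in matrix scaling (Franklin and Lorenz, 1989), and transversality is the usual route to generic nondegeneracy for point charges (Morse and Cairns, 1969). The main work is to exclude further solutions throughout the parameter space.

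Section 2 treats the full system, and Section 3 treats the location equation with a fixed scale. Section 4 concludes. All proofs are in the Appendix.

*Notations.* We write $\|\cdot\|$ for the Euclidean or operator norm, $\|x\|_J^2=\sum_{j\in J}x_j^2$, and $\operatorname{osc}y=\max_i y_i-\min_i y_i$. The probability simplex in $\mathbb R^n$ is $\Delta$, and its relative interior is $\Delta^\circ$. Positive constants $c,C$ may change from line to line, and $\lesssim,\gtrsim,\asymp$ denote inequalities up to such constants.

## 2 Location and scale equations

For $\theta\notin\{X_1,\dots,X_n\}$ and a positive diagonal matrix $D$, let $R_i=\|D^{-1/2}(X_i-\theta)\|$ and $U_i=D^{-1/2}(X_i-\theta)/R_i$. The inverse norm weighted equations are
$$\sum_{i=1}^n R_i^{-1}U_i=0,\qquad \frac pn\operatorname{diag}\Big\{\sum_{i=1}^nU_iU_i^\top\Big\}=I_p.\tag{1}$$
Multiplying $D$ by a scalar changes nothing, so we identify solutions that differ in this way. The *weights* of a solution are $w_i=R_i^{-2}/\sum_kR_k^{-2}$.

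### 2.1 Solutions as fixed points

Suppose that no coordinate of the data contains a tie. For $w\in\Delta^\circ$ define
$$\theta(w)=\sum_iw_iX_i,\qquad V_j(w)=\sum_iw_i\{X_{ij}-\theta_j(w)\}^2,$$
$$R_i^2(w)=\sum_j\frac{\{X_{ij}-\theta_j(w)\}^2}{V_j(w)},\qquad T_i(w)=\frac{R_i^{-2}(w)}{\sum_kR_k^{-2}(w)}.$$
In terms of the weights, (1) says that $\theta=\theta(w)$ and $D\propto\operatorname{diag}\{V_j(w)\}$. Also, $\sum_iw_iR_i^2(w)=p$ for every $w$. Solutions of (1) therefore correspond one-to-one to fixed points of $T$ in $\Delta^\circ$, that is, to vectors satisfying
$$w_iR_i^2(w)=p/n,\qquad i=1,\dots,n.\tag{2}$$

Iterating $T$ is the algorithm of Yan, Zhao and Feng (2025), with the scale step centred at the updated location. Starting at uniform weights means starting at the sample mean and variances.

At a solution, the derivative $T'$ has real nonnegative eigenvalues (Lemma 1). We call the solution *stable* if they are all below one. We call it a *saddle* if exactly one exceeds one and the rest are below one.

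**Theorem 1.** *Let $n\ge3$ and $p\ge1$. For Lebesgue-almost every sample, (1) has finitely many solutions, and their number is $n-1+2k$ for some integer $k\ge0$.*

### 2.2 The exact number of solutions

Consider the model
$$X_i=\theta_0+v_i\Gamma W_i,\qquad W_1,\dots,W_n\ \text{independent } N(0,I_p).\tag{3}$$
The scales $v_i>0$ are deterministic. Random scales independent of the $W_i$ are handled by conditioning. Let $\Sigma=\Gamma\Gamma^\top$ have a positive diagonal part $D_0$ and correlation matrix $\mathbf R$, and put $\ell=n^{-1}+\|\mathbf R\|/p$.

**Assumption 1.** $n^{-1}\sum_i(v_i^2+v_i^{-2})\le K$ for a constant $K$.

**Assumption 2.** $\ell\,(\log n+v_{\min}^{-2})\to0$ and $v_{\max}^2\log p=o(n)$.

**Remark 1.** For the multivariate $t_\nu$ law, $v_{\max}^2=O_P(n^{2/\nu})$ and $v_{\min}^{-2}=O_P(\log n)$. The assumptions therefore hold in probability for normal laws, finite normal scale mixtures and $t_\nu$ laws with $\nu\ge3$, whenever $\|\mathbf R\|\log n=o(p)$ and $\log p=o(n^{1/3})$. Both growth conditions follow from those in Theorem 1 of Yan, Zhao and Feng (2025).

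**Theorem 2.** *Under (3) and Assumptions 1–2, with probability tending to one, (1) has exactly $n+1$ solutions.*

*(i) One solution is stable. Uniformly in $i$, its weights satisfy*
$$\hat w_i=\{1+o(1)\}\,v_i^{-2}\Big/\sum_kv_k^{-2}.$$
*The iterates of $T$ started at uniform weights converge to $\hat w$ geometrically, at a rate depending only on $K$.*

*(ii) For each $i$ there is exactly one solution with $w_i>1/2$. It is a saddle, and its location $\theta^{(i)}$ satisfies*
$$\frac{\|D_0^{-1/2}(\theta^{(i)}-X_i)\|}{\|D_0^{-1/2}(X_i-\theta_0)\|}\le2(1-w_i)\le\frac{C(1+v_i^{-2})}{n}.$$

Theorem 2 supplies a replacement for the uniqueness assumption: there is exactly one solution at which no observation carries more than half of the weight.

The choice of solution matters for testing $H_0:\theta_0=0$. The inverse norm max-type statistic is
$$T_{MAX}=np(1-n^{-1/2})\,\hat\zeta_{-2}\,\|D^{-1/2}\theta\|_\infty^2-2\log p+\log\log p,\qquad\hat\zeta_{-2}=n^{-1}\sum_iR_i^{-2}.$$

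**Corollary 1.** *Under $H_0$ and the conditions of Theorem 2, with probability tending to one, the statistic at the $i$th saddle is at least $cn^2\min(1,v_i^4)-2\log p$ for every $i$. At any fixed level, the test then rejects at all but at most $K\sqrt n$ of the $n$ saddles.*

## 3 Location equation with a fixed scale

When $D$ is fixed, the count holds much more generally. After transforming the data we may take $D=I_p$. The first equation in (1) is then $\nabla f(x)=0$, where
$$f(x)=\sum_{i=1}^n\log\|x-X_i\|.$$
The weights are $w_i(x)=\|x-X_i\|^{-2}/\sum_k\|x-X_k\|^{-2}$, extended continuously to the data points.

Let $X_i\sim N(\theta_0,\Sigma_i)$ be independent, with possibly different covariance matrices. Put
$$s_i^2=\operatorname{tr}\Sigma_i>0,\qquad\eta=\frac{\max_is_i^{-2}}{\sum_is_i^{-2}}.$$

**Assumption 3.** For some $\kappa>0$ and every $i$, the two largest eigenvalues of $\Sigma_i$ sum to at most $(1-\kappa)s_i^2$.

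**Remark 2.** Spherical laws satisfy Assumption 3 with $\kappa=1/3$ for every $p\ge3$. Strong factor models are also allowed. A condition of this kind is necessary, because planar data give at most $n-1$ solutions.

**Theorem 3.** *Under Assumption 3, with probability at least $1-C\eta^{1/150}$, the equation $\nabla f=0$ has exactly $n+1$ solutions. The constant $C$ depends only on $\kappa$.*

*(i) One solution is a nondegenerate local minimum within distance $\eta^{2/5}\min_is_i$ of $\theta_0$.*

*(ii) For each $i$ there is exactly one solution with $w_i>1/2$. Its Hessian has one negative and $p-1$ positive eigenvalues.*

The bound involves neither $p$ nor $n$ except through $\eta$, and the scales are otherwise unrestricted. For random scales it gives a sharp threshold.

**Corollary 2.** *In (3), fix $p\ge3$ and a nonsingular $\Sigma$. Let the $v_i$ be i.i.d., with $P(v_i\le t)\asymp t^\alpha$ as $t\to0$ for some $\alpha>0$.*

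*(i) If $\alpha\ge2$, the conclusion of Theorem 3 holds with probability tending to one.*

*(ii) If $\alpha<2$, then for every $k$ the probability that at least $k$ solutions are local minima stays bounded away from zero.*

## 4 Conclusion

The inverse norm weight produces one useful solution and one spurious solution for each observation. The useful solution can be recognized from its weights and is reached from the usual starting values. Limit theorems for the max-type statistic should be stated for this solution; we have not rederived them here.

Our exact counts require conditionally Gaussian observations, and the exponent in Theorem 3 has not been optimized. The count for the full system in fixed dimension, or with infinite variance, remains open.

## 5 Appendix

### 5.1 The lemmas to be used

For $w\in\Delta^\circ$, let $Z_{ij}=(X_{ij}-\theta_j)/\sqrt{V_j}$ and $Z_i=(Z_{ij})_{j\le p}$, so that $\|Z_i\|=R_i$. Put
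$$\pi_{ij}=w_iZ_{ij}^2,\qquad g(w)=\min_{j,j'}\sum_i\min(\pi_{ij},\pi_{ij'}).$$
For each $j$, $(\pi_{ij})_{i\le n}$ is a probability vector.

**Lemma 1.** *Suppose that all $R_i>0$. In the coordinates $\log w\in\mathbb R^n/\mathbb R\mathbf 1$, the derivative $T'$ is induced by $M=2P+Q$, where*
$$P_{ik}=R_i^{-2}w_kZ_i^\top Z_k,\qquad Q_{ik}=R_i^{-2}\sum_jZ_{ij}^2\pi_{kj}.$$
*We have $P\mathbf 1=0$, $Q\mathbf 1=\mathbf 1$ and $\operatorname{osc}(Qy)\le\{1-g(w)\}\operatorname{osc}y$. At a solution, $P$ and $Q$ are symmetric and positive semidefinite, and $P_{ii}=w_i$.*

**Lemma 2.** *Suppose that $n\ge3$, there are no ties, and $I-T'$ is nonsingular at every solution. Then the solutions are finite in number, and the signs of $\det(I-T')$ at the solutions sum to $1-n$.*

Lemmas 3–5 use Assumptions 1–2, with $n$ large. By equivariance we take $\theta_0=0$ and $D_0=I_p$, so that $X_i=v_iG_i$ with $G_i\sim N(0,\mathbf R)$. The assumptions imply $\sum_iv_i^{-2}\asymp n$, $\log p=o(n)$, $\ell\to0$ and $\ell=o(v_{\min}^2)$.

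**Lemma 3.** *With probability tending to one, there are no ties and the following hold uniformly in all indices.*

*(a) $\|X_i\|^2=pv_i^2\{1+o(1)\}$. If $|J|\ge p/2$ and $i\ne k$, then $\|X_i\|_J^2\gtrsim pv_i^2$ and $\|X_i-X_k\|_J^2\gtrsim p(v_i^2+v_k^2)$.*

*(b) $\|\sum_ia_iX_i\|^2\lesssim np\ell\sum_ia_i^2v_i^2$ for all $a\in\mathbb R^n$.*

*(c) $n^{-1}\sum_iX_{ij}^2\le3K$, $\ n^{-1}\sum_iG_{ij}^2=1+o(1)$, and $n^{-1}\sum_iv_i^{-2}X_{ij}=o(1)$.*

*(d) For all $a\in\mathbb R$ and $0<s\le1/2$, at most $\{Cs+o(1)\}n$ indices $i$ satisfy $|X_{ij}-a|\le s(1+|a|)$.*

The next two lemmas hold deterministically on this event. Call $w$ *$c_0$-balanced* if $w_i\le(1+v_i^{-2})/(c_0n)$ for all $i$ and $w_i\ge c_0/n$ for at least $c_0n$ indices.

**Lemma 4.** *Fix $c_0>0$. The constants below depend only on $c_0$ and $K$.*

*(a) Let $\epsilon>0$. Suppose that $w_i\ge c_0\epsilon/n$ for at least $c_0n$ indices, and that $V_j\le\epsilon(1+\theta_j^2)/c_0$ for all $j$. Then $V_j\gtrsim\epsilon$ and $g(w)\ge c$.*

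*(b) If $w$ is $c_0$-balanced, then $\|\theta\|^2\lesssim p\ell$, $R_i^2\asymp pv_i^2$, and $\operatorname{osc}(My)\le(1-c)\operatorname{osc}y$.*

**Lemma 5.** *Let $w\in\Delta^\circ$ satisfy $w_iR_i^2\le2p/n$ for all $i$. Relabel so that $w_1$ is largest, and put $\epsilon=1-w_1$ and $\mu=\epsilon^{-1}\sum_{i\ge2}w_iX_i$. The constants below depend only on $K$.*

*(a) $w_1\epsilon\lesssim(1+v_1^{-2})/n=o(1)$ and $\|\mu\|^2\lesssim p\ell$.*

*(b) If $w_1\le1/2$, then $w$ is $c$-balanced.*

*(c) If $w_1>1/2$, then $V_j\lesssim\epsilon(1+X_{1j}^2)$ and $g(w)\ge c$.*

The last two lemmas concern Section 3. Their constants depend only on $\kappa$.

**Lemma 6.** *Let $X\sim N(0,\Sigma)$ satisfy Assumption 3, with $s^2=\operatorname{tr}\Sigma$. Let $x\in\mathbb R^p$ and $t=\|x\|$.*

*(a) $P(\|X-x\|\le r)\le Cr^3/(s+t)^3$ for all $r>0$.*

*(b) The vector $\psi=E\{(x-X)/\|x-X\|^2\}$ satisfies $x^\top\psi\ge t^2/(t^2+3s^2)$ and $\|\psi\|\le t\,E\|x-X\|^{-2}$.*

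*(c) $E\{\|X\|^{-2}I-2\|X\|^{-4}XX^\top\}\succeq I/(3s^2)$.*

Integrating (a) gives, for $a\in\{1,2,5/2\}$,
$$E\|X-x\|^{-a}\le\frac C{(s+t)^{a}},\qquad E\big[\|X-x\|^{-a}\,1\{\|X-x\|\le r\}\big]\le\frac{Cr^{3-a}}{(s+t)^3}.\tag{4}$$

**Lemma 7.** *In the setting of Theorem 3, let $\theta_0=0$, $\min_is_i=1$ and $\rho=\eta^{2/5}$. With probability at least $1-C\eta^{1/150}$,*
$$x^\top\nabla f(x)>0\quad\text{whenever }\|x\|\ge\rho\text{ and }\max_iw_i(x)\le1/2.$$

### 5.2 Proof of main lemmas

#### Proof of Lemma 1

For $y\in\mathbb R^n$, put $a_j=\sum_kw_ky_kZ_{kj}$ and $b_j=\sum_k\pi_{kj}y_k$. If $\sum_kw_ky_k=0$, the perturbation $\dot w_k=w_ky_k$ gives $\dot\theta_j=a_j\sqrt{V_j}$ and $\dot V_j=b_jV_j$. The derivative of $\log R_i^{-2}$ is therefore
$$(My)_i=R_i^{-2}\Big(2Z_i^\top a+\sum_jZ_{ij}^2b_j\Big).\tag{5}$$
For $y=\mathbf 1$ we have $a=0$ and $b_j=1$. Each $(Qy)_i$ is an average of the $b_j$, and $|b_j-b_{j'}|\le(1-g)\operatorname{osc}y$. At a solution $R_i^{-2}=nw_i/p$, so $P$ and $Q$ are Gram matrices. ∎

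#### Proof of Lemma 2

Away from the vertices of $\Delta$, all $V_j$ are positive and at most one $R_i$ vanishes. Thus $T$ extends continuously there, and its value is an interior point or a vertex.

Near the vertex $e_1$, put $\epsilon=1-w_1$. Then $V_j\asymp\epsilon$ and $R_1^2=O(\epsilon)$, while $R_k^2\asymp1/\epsilon$ for $k\ne1$. The constants here depend on the data. Hence $\|T(w)-e_1\|=O(\epsilon^2)$. So $T$ extends continuously to all of $\Delta$, and its only boundary fixed points are the $n$ vertices, each of them isolated.

Extend $T$ to the affine hull of $\Delta$ by composing it with the projection onto $\Delta$. The Brouwer degree of $\mathrm{id}-T$ on a large ball is $1$. By the quadratic bound, each vertex contributes $+1$. The other fixed points form a compact discrete set, and they contribute $1-n$. ∎

#### Proof of Lemma 3

Let $G\sim N(0,\mathbf R)$. By Gaussian concentration, a 1-Lipschitz function of $G$ deviates from its median by more than $t$ with probability at most $2e^{-t^2/(2\|\mathbf R\|)}$.

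(a) Apply this to $\|G\|$, whose median is $\sqrt p+O(\|\mathbf R\|^{1/2})$, and to $\min_{|J|\ge p/2}\|G\|_J$. The expected number of coordinates with $|G_j|\le1/10$ is below $0.08p$. By Markov's inequality, the second median is at least $\sqrt p/20$. The vectors $X_i/v_i$ and $(X_i-X_k)/(v_i^2+v_k^2)^{1/2}$ have the law of $G$. A union bound applies because $\|\mathbf R\|\log n=o(p)$.

(b) By Chevet's inequality, the matrix with rows $G_i$ has expected norm at most $C(\sqrt p+\sqrt{n\|\mathbf R\|})$. Gaussian concentration gives a bound of the same order with probability tending to one.

(c) Lemma 1 of Laurent and Massart (2000) gives $\sum_iX_{ij}^2\le2\sum_iv_i^2+3v_{\max}^2x$, except with probability $e^{-x}$. Take $x=2\log p$. The other two claims follow from chi-square and normal tail bounds, since $\log p=o(n)$.

(d) The average of the densities of $X_{1j},\dots,X_{nj}$ is at most $C/(1+|x|)$. So the interval in question has average probability at most $Cs$. Intervals form a VC class, so the largest deviation of their empirical frequencies has mean $O(n^{-1/2})$. Bounded differences and $\log p=o(n)$ make this deviation $o(1)$ for all $j$ simultaneously. ∎

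#### Proof of Lemma 4

(a) Let $I$ be the given set of indices. Choose a small constant $s$ in Lemma 3(d). For each $j$, at least three quarters of the $i\in I$ satisfy $|X_{ij}-\theta_j|>s(1+|\theta_j|)$. This gives $V_j\gtrsim\epsilon$, and also $\pi_{ij}\gtrsim1/n$ for these $i$. Any two coordinates share at least $|I|/2$ such indices, so $g(w)\ge c$.

(b) By Lemma 3(c),
$$V_j\le\sum_iw_iX_{ij}^2\lesssim n^{-1}\sum_i(X_{ij}^2+G_{ij}^2)\lesssim1.$$
Part (a) now gives $V_j\asymp1$ and $g(w)\ge c$. Since $\sum_iw_i^2v_i^2\lesssim1/n$, Lemma 3(b) gives $\|\theta\|^2\lesssim p\ell=o(pv_{\min}^2)$. Hence $R_i^2\asymp\|X_i-\theta\|^2\asymp pv_i^2$.

Centre $y$ so that $\sum_kw_ky_k=0$. In the notation of (5),
$$\|a\|\lesssim\Big\|\sum_kw_ky_kX_k\Big\|\lesssim\sqrt{p\ell}\,\operatorname{osc}y.$$
Thus $|(Py)_i|\le\|a\|/R_i=o(1)\operatorname{osc}y$, and Lemma 1 completes the proof. ∎

#### Proof of Lemma 5

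Let $\tau^2$ be the $\lceil p/2\rceil$th smallest $V_j$, and let $J=\{j:V_j\le\tau^2\}$. The hypothesis implies
$$w_i\|X_i-\theta\|_J^2\le2p\tau^2/n\quad\text{for all }i.\tag{6}$$
For $i\ge2$, put $h_i=nw_i(v_i^2+v_1^2)/\tau^2$. Since $w_1\ge w_i$, (6) gives $w_i\|X_i-X_1\|_J^2\le8p\tau^2/n$. By Lemma 3(a), $h_i\le C$. In the other direction,
$$\tau^2\le\frac2p\sum_jV_j\le\frac2p\sum_iw_i\|X_i-X_1\|^2\lesssim\frac{\tau^2}n\sum_{i\ge2}h_i.$$
So $h_i\ge c$ for at least $cn$ indices. By Assumption 1, we can keep a set $I$ of half of these indices on which $v_i\asymp1$.

Now $\epsilon=n^{-1}\tau^2\sum_{i\ge2}h_i/(v_i^2+v_1^2)$, and $(v_i^2+v_1^2)^{-1}\le(1+v_i^{-2})/(1+v_1^2)$. It follows that
$$\epsilon\asymp\frac{\tau^2}{1+v_1^2},\qquad w_i\lesssim\frac{\epsilon(1+v_i^{-2})}n\ \ (i\ge2),\qquad w_i\gtrsim\frac\epsilon n\ \ (i\in I).\tag{7}$$
By Lemma 3(b) and (c), $\|\mu\|^2\lesssim p\ell$ and $\mu_j^2\le\epsilon^{-1}\sum_{i\ge2}w_iX_{ij}^2\lesssim1$.

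(a) We have $X_1-\theta=\epsilon(X_1-\mu)$, and $\|X_1-\mu\|_J^2\gtrsim pv_1^2$ because $\ell=o(v_1^2)$. So (6) and (7) give $w_1\epsilon^2v_1^2\lesssim\epsilon(1+v_1^2)/n$, as required.

(b) If $w_1\le1/2$, then $\epsilon\ge1/2$. Part (a) extends the upper bound on $w_i$ in (7) to $i=1$.

(c) We have $V_j\le\sum_iw_i(X_{ij}-X_{1j})^2\lesssim\epsilon(1+X_{1j}^2)$. If $w_1>1/2$, the identity $\theta_j=w_1X_{1j}+\epsilon\mu_j$ gives $1+X_{1j}^2\lesssim1+\theta_j^2$. Lemma 4(a) now applies. ∎

#### Proof of Lemma 6

For $z>0$, put $\Lambda=(I+2z\Sigma)^{-1}$. Then
$$Ee^{-z\|x-X\|^2}=(\det\Lambda)^{1/2}e^{-zx^\top\Lambda x}.\tag{8}$$

(a) Order the eigenvalues of $\Sigma$ decreasingly and group them by their index modulo three. Each group sums to at least $\kappa s^2/3$. Hence $\det\Lambda\le(1+2z\kappa s^2/3)^{-3}$. Taking $z=r^{-2}$ in (8) gives
$$P(\|X-x\|\le r)\le\frac{Cr^3}{(r+s)^3}\,e^{-t^2/(r^2+2s^2)}\le\frac{Cr^3}{(r+s+t)^3}.$$

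(b) Differentiating (8) in $x$ gives
$$E\big[(x-X)e^{-z\|x-X\|^2}\big]=(\det\Lambda)^{1/2}e^{-zx^\top\Lambda x}\Lambda x.$$
We have $(\det\Lambda)^{1/2}\ge e^{-zs^2}$ and $e^{-2zs^2}I\preceq\Lambda\preceq I$. Integrating over $z>0$ proves both claims.

(c) Differentiating once more at $x=0$ gives
$$E\big[(I-2zXX^\top)e^{-z\|X\|^2}\big]=(\det\Lambda)^{1/2}\Lambda\succeq e^{-3zs^2}I.$$
Integrate over $z>0$. ∎

#### Proof of Lemma 7

We may assume that $\eta$ is small. For $l\ge0$, put $t_l=2^l\rho$ and
$$A_l=\sum_i\frac{t_l^2}{t_l^2+s_i^2},\qquad B_l=\sum_i\min\Big(\frac{t_l}{s_i},\frac{s_i}{t_l}\Big)^2.$$
Then $A_0\ge\eta^{-1/5}/2$ and $A_l+\frac3{10}B_l\le A_{l+1}\le4A_l$. Comparison with an integral gives
$$\sum_{l\ge0}B_lA_l^{-31/30}\lesssim A_0^{-1/30}\lesssim\eta^{1/150}.$$
It therefore suffices to prove the claim on the shell $t_l\le\|x\|\le2t_l$, with failure probability at most $CB_lA_l^{-31/30}$. Fix $l$, and write $A=A_l$, $B=B_l$, $\delta=A^{-1/15}$ and $L=\lceil\delta^{-3}\rceil$.

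For $x$ in the shell, let $t=\|x\|$, $r_i=\|X_i\|$ and $\xi_i=X_i/r_i$. Define
$$\gamma_i=\frac{t^2-r_i^2}{t^2+r_i^2},\qquad\beta_i=\frac{2tr_i}{t^2+r_i^2},\qquad q_i=\beta_i\frac{x^\top\xi_i}t,\qquad d_i^2=1-q_i=\frac{\|x-X_i\|^2}{t^2+r_i^2}.$$
Then $\gamma_i^2+\beta_i^2=1$, and
$$S(x):=x^\top\nabla f(x)=\frac12\sum_i\Big(1+\frac{\gamma_i}{1-q_i}\Big).$$
By Lemma 6(b), $ES(x)\ge A/3$. Let $S_L$ be obtained from $S$ by replacing $(1-q_i)^{-1}$ with $\sum_{j=0}^{L-1}q_i^j$.

*Step 1: the truncated series.* Define the tensors
$$F_j(t)=\sum_i\big\{\gamma_i\beta_i^j\xi_i^{\otimes j}-E(\gamma_i\beta_i^j\xi_i^{\otimes j})\big\},$$
measured in Euclidean norm. On the shell,
$$|S_L-ES_L|\le Y:=\sum_{j<L}\ \sup_{t_l\le t\le2t_l}\|F_j(t)\|.$$
We have $\beta_i\le2\min(t/r_i,r_i/t)$, $0\le1+\gamma_i\le t/r_i$ and $0\le1-\gamma_i\le r_i/t$. By (4) and $Er_i^2=s_i^2$, both $\sum_iE\beta_i^2$ and $\sum_i\operatorname{Var}\gamma_i$ are at most $CB$. Also, $|t\,\partial_t(\gamma_i\beta_i^j)|\le(j+1)\beta_i$. Independence therefore gives
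$$E\|F_j(t)\|^2+E\|tF_j'(t)\|^2\lesssim(j+1)^2B.$$
Bounding the supremum by $\|F_j(t_l)\|+\int_{t_l}^{2t_l}\|F_j'\|$ yields $EY^2\lesssim L^4B$. Thus
$$P(Y>\delta A)\lesssim\delta^{-14}BA^{-2}=BA^{-16/15}.$$
Put $\hat A=\sum_it^2/(t^2+r_i^2)=\frac12\sum_i(1+\gamma_i)$. By (4), $E\hat A\lesssim A$. On the event $\{Y\le\delta A\}$, the bound on $F_0$ gives $\hat A\lesssim A$ throughout the shell.

*Step 2: the remainder.* Since $|\gamma_i|\le(1-q_i^2)^{1/2}$, the $i$th term of $S-S_L$ is at most
$$\tfrac12|q_i|^L\{(1+q_i)/(1-q_i)\}^{1/2}$$
in absolute value. Call $i$ *near* if $d_i\le\delta$. A near term is at most $1/d_i$. Every other term is at most $C\delta\beta_i^2$, because $q_i^2\le\beta_i^2$ and the following bounds hold.

- For $q_i\le0$, $\ |q_i|^{L-2}(1-|q_i|)^{1/2}\lesssim L^{-1/2}\le\delta$.
- For $0\le q_i\le1-\delta^2$, $\ q_i^{L-2}/d_i\le\delta^{-1}e^{-(L-2)\delta^2}\lesssim\delta$.

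As $\sum_i\beta_i^2\le4\hat A$, we obtain
$$|S-S_L|\le C\delta\hat A+N(x),\qquad N(x)=\sum_{i\text{ near}}d_i^{-1}.$$
A near index satisfies $t/2\le r_i\le2t$ and $td_i\le\|x-X_i\|\le2td_i$. So (4) gives $EN(x)\lesssim\delta^2A$. Applying the remainder bound both to the sample and in expectation shows that, on $\{Y\le\delta A\}$,
$$S(x)\ge A/3-C\delta A-N(x)\quad\text{throughout the shell}.\tag{9}$$

*Step 3: the near observations.* Define
$$\mathcal E=\sum_{i\ne k}\frac{t_l^2}{\|X_i-X_k\|^2}\,1\{t_l/2\le r_i\le4t_l,\ \|X_i-X_k\|\le8\delta t_l\}.$$
Markov's inequality for $r_i^2$ and $r_i^{-2}$ gives $\sum_iP(t_l/2\le r_i\le4t_l)\lesssim B$. Conditioning on $X_i$ and using (4), we find $E\mathcal E\lesssim\delta BA$. Hence
$$P(\mathcal E>\delta^{1/2}A^2)\lesssim BA^{-31/30}.$$

Now assume that $Y\le\delta A$ and $\mathcal E\le\delta^{1/2}A^2$. Fix $x$ in the shell with $\max_iw_i(x)\le1/2$. There are at most $5\hat A\lesssim A$ near indices. If there are none, then $N(x)=0$. Otherwise, order them so that $d_{(1)}\le d_{(2)}\le\cdots$.

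For $i<k$, we have $\|X_{(i)}-X_{(k)}\|\le8t_ld_{(k)}$. Therefore $\sum_k(k-1)d_{(k)}^{-2}\le64\,\mathcal E$, and the Cauchy–Schwarz inequality gives
$$\sum_{k\ge2}d_{(k)}^{-1}\lesssim(\mathcal E\log A)^{1/2}.$$
The nearest index is controlled by its weight. Since that weight is at most $1/2$,
$$d_{(1)}^{-2}\le4\sum_{i\ne(1)}\frac{t^2}{\|x-X_i\|^2}\lesssim\delta^{-2}\hat A+\mathcal E\lesssim\delta^{1/2}A^2.$$
Thus $N(x)\lesssim\delta^{1/4}A\sqrt{\log A}$. For small $\eta$, $A$ is large and (9) gives $S(x)>0$. ∎

### 5.3 Proof of main results

#### Proof of Theorem 1

On the open set of samples without ties, define
$$F(X,w)=\big(w_iR_i^2(w)-p/n\big)_{i\le n}\in\mathbf 1^\perp.$$
We show that $0$ is a regular value of $F$.

At a zero of $F$, let $y\in\mathbf 1^\perp$ be orthogonal to the range of its derivative. The derivative in $w$ has the same range as the symmetric matrix $I-M$, so $My=y$. Differentiating $y^\top F$ in $X_{ij}$ gives, in the notation of (5),
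$$(y_i-b_j)Z_{ij}=a_j\quad\text{for all }i,j.$$
Multiply by $Z_{ij}$ and sum over $j$. Comparing the result with $My=y$ shows that $Z_i^\top a=0$ for every $i$. Since $a$ lies in the span of the $Z_i$, we have $a=0$.

So $y_i=b_j$ whenever $Z_{ij}\ne0$. Each column of $(Z_{ij})$ has at most one zero and $n\ge3$, so all $b_j$ are equal. No row vanishes, so $y$ is constant. Hence $y=0$.

By the parametric transversality theorem, $0$ is a regular value of $F(X,\cdot)$ for almost every $X$. This means that $I-T'$ is nonsingular at every solution. By Lemma 2, if $k$ solutions have a positive sign, then $n-1+k$ have a negative sign. ∎

#### Proof of Theorem 2

We work on the event of Lemma 3.

*Step 1: the stable solution.* Let
$$\mathcal K_L=\{w\in\Delta^\circ:\operatorname{osc}_i\log(w_iv_i^2)\le L\}.$$
By Lemmas 4(b) and 5(b), there is a constant $L=L(K)>0$ such that $\mathcal K_L$ contains $T(\mathbf 1/n)$ and every solution with $\max_iw_i\le1/2$.

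All members of $\mathcal K_L$ are balanced, with a constant depending on $L$ and $K$. The set is convex in logarithmic coordinates and complete in the metric $\operatorname{osc}(\log w-\log w')$. By Lemma 4(b), $T$ has Lipschitz constant $1-c$ on it.

The set $\mathcal K_L$ is the ball of radius $L$ about $w^0_i\propto v_i^{-2}$. Lemmas 3 and 4(b) give, uniformly,
$$V_j(w^0)=\{1+o(1)\}\frac n{\sum_iv_i^{-2}},\qquad\|X_i-\theta(w^0)\|^2=\{1+o(1)\}pv_i^2.$$
So $T$ moves $w^0$ by $o(1)$, and hence maps $\mathcal K_L$ into itself. By the contraction principle it has a unique fixed point $\hat w$ there. This point is within $o(1)$ of $w^0$, is stable, and attracts $\mathcal K_L$ geometrically. This proves (i).

*Step 2: every other solution is a saddle.* Any other solution has a weight above $1/2$, say $w_1$. By Lemma 5, $\epsilon=1-w_1\lesssim(1+v_1^{-2})/n=o(1)$ and $g(w)\ge c$.

The matrix $P$ is positive semidefinite, with trace one and $P_{11}=w_1$. Its largest eigenvalue is thus at least $w_1$, and the others are at most $\epsilon$. On the invariant subspace $\mathbf 1^\perp$, Lemma 1 gives $0\preceq Q\preceq(1-c)I$. By Weyl's inequalities, $T'$ has one eigenvalue at least $2w_1>1$, and the rest are at most $2\epsilon+1-c<1$.

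So $\det(I-T')$ is negative at these solutions and positive at $\hat w$. Lemma 2 shows that there are exactly $n$ saddles. The distance bound in (ii) follows from $X_1-\theta=\epsilon(X_1-\mu)$ and $\|\mu\|=o(\|X_1\|)$.

*Step 3: one saddle for each observation.* It remains to find a solution with $w_1>1/2$, for an arbitrary labelling. Write $w=(1-\epsilon,\epsilon\omega)$, where $0\le\epsilon\le1/2$ and $\omega$ is a probability vector on $\{2,\dots,n\}$. With $\mu=\sum_{i\ge2}\omega_iX_i$,
$$V_j/\epsilon=(1-\epsilon)(X_{1j}-\mu_j)^2+\sum_{i\ge2}\omega_i(X_{ij}-\mu_j)^2.$$
The right side is positive and continuous, including at $\epsilon=0$. Hence $\epsilon R_i^2$ and $w_1R_1^2$ extend continuously, and the latter vanishes at $\epsilon=0$.

Define a continuous self-map of this compact convex set as follows. Take $\omega_i'\propto(\epsilon R_i^2)^{-1}$ for $i\ge2$, setting $\omega'=e_k$ when $\theta=X_k$ for some $k\geq 2$. Take $\epsilon'$ to be the projection of $\epsilon+p/n-w_1R_1^2$ onto $[0,1/2]$.

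By Brouwer's theorem there is a fixed point, and it has $\epsilon>0$. We cannot have $\theta=X_k$ with $k\ge2$ there, since $\omega=e_k$ would give $\theta=(1-\epsilon)X_1+\epsilon X_k$. So $\omega$ is interior, and $w_iR_i^2$ is constant over $i\ge2$.

If $\epsilon=1/2$, then $w_1R_1^2\le p/n$ and $w_iR_i^2\le p/(n-1)$ for $i\geq2$. This contradicts Lemma 5(a). Therefore $\epsilon<1/2$ and $w_1R_1^2=p/n$, which gives (2). ∎

#### Proof of Corollary 1

At a solution with $D=\operatorname{diag}\{V_j\}$, (2) gives $\hat\zeta_{-2}=1/p$. At the saddle attached to $X_1$, Lemma 5 gives $\|\theta\|^2\gtrsim pv_1^2$ and $\sum_jV_j\lesssim\epsilon p(1+v_1^2)$. Hence
$$n\max_j\frac{\theta_j^2}{V_j}\ge\frac{n\|\theta\|^2}{\sum_jV_j}\gtrsim\frac n{\epsilon(1+v_1^{-2})}\gtrsim n^2\min(1,v_1^4).$$
Finally, $\log p=o(n)$, and at most $K\sqrt n$ indices have $v_i^4<1/n$. ∎

#### Proof of Theorem 3

Normalize as in Lemma 7, so that $\sum_is_i^{-2}=1/\eta$. We may assume that $\eta$ is small, and in particular that $n\ge3$. With $u_i=(x-X_i)/\|x-X_i\|$,
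$$\nabla^2f(x)=\Big(\sum_i\|x-X_i\|^{-2}\Big)\Big(I-2\sum_iw_i(x)u_iu_i^\top\Big).\tag{10}$$

*Step 1: convexity near the centre.* Lemma 6(c) gives $E\nabla^2f(0)\succeq I/(3\eta)$. By Lemma 6(a), all $r_i=\|X_i\|$ exceed $2\rho$, except with probability $C\rho^3/\eta=C\eta^{1/5}$.

Restrict the sum defining $\nabla^2f(0)$ to indices with $r_i>\rho$. By (4), this changes its mean by at most $C\rho/\eta$. The restricted sum consists of a multiple of $I$ and a sum of rank-one matrices. The variance of the scalar, and the Frobenius variance of the matrix sum, are at most
$$C\sum_iE\big[r_i^{-4}1\{r_i>\rho\}\big]\lesssim\rho^{-3/2}/\eta=\eta^{2/5}/\eta^2.$$
When all $r_i>2\rho$ and $\|x\|\le\rho$,
$$\|\nabla^2f(x)-\nabla^2f(0)\|\lesssim\rho\sum_ir_i^{-3}\le\rho^{1/2}\sum_ir_i^{-5/2}.$$
The last expression has mean at most $C\eta^{1/5}/\eta$. By the inequalities of Chebyshev and Markov, with probability at least $1-C\eta^{1/5}$,
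$$\nabla^2f\succeq I/(6\eta)\quad\text{on the ball }\|x\|\le\rho.$$

Work on this event and that of Lemma 7. By (10), all weights are below $1/2$ on the ball. So $\nabla f$ points outward on its boundary. The ball thus contains exactly one solution, a nondegenerate local minimum.

*Step 2: the other solutions.* By Lemma 7, every other solution lies in one of the disjoint open sets $\Omega_i=\{x:w_i(x)>1/2\}$. Each $\Omega_i$ is bounded, and its closure misses the ball. The only observation it contains is $X_i$.

Consider the smooth vector field
$$\Psi(x)=x-\sum_kw_k(x)X_k.$$
Away from the data it is a positive multiple of $\nabla f$. On $\partial\Omega_i$, Lemma 7 gives $x^\top\Psi(x)>0$. Thus $\Psi$ is homotopic on $\partial\Omega_i$ to the identity field through nonvanishing fields. Since $0\notin\Omega_i$, its degree on $\Omega_i$ is zero.

The point $X_i$ is a zero of $\Psi$ with derivative $I$, and contributes $+1$. At any other zero in $\Omega_i$, the derivative is $I-2\sum_kw_ku_ku_k^\top$. The matrix $\sum_kw_ku_ku_k^\top$ is positive semidefinite with trace one, and has an eigenvalue at least $w_i>1/2$. The derivative therefore has one negative and $p-1$ positive eigenvalues, and the zero contributes $-1$. Hence $\Omega_i$ contains exactly one solution. ∎

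#### Proof of Corollary 2

(i) We have $\max_iv_i^{-2}=O_P(n^{2/\alpha})$. Also, $n^{-1}\sum_iv_i^{-2}\to Ev_1^{-2}$ almost surely, and this limit is infinite when $\alpha=2$. For $\alpha\ge2$ it follows that $\eta\to0$ in probability, and Theorem 3 applies.

(ii) Take $\theta_0=0$ and put $a=n^{-1/\alpha}$. For a large constant $C_1$,
$$nP(a/C_1\le v_1\le a)\ge c,\qquad nE\min(1,a^2/v_1^2)\le C.$$
So, with probability bounded away from zero, at least $4k$ scales lie in $[a/C_1,a]$ and $\sum_i\min(1,a^2/v_i^2)\le C_2$, where $C_2$ is a large constant. Condition on such scales and rescale so that $a=1$. Reserve $4k$ observations whose scales lie in this interval, and let $f_1$ be the potential of the others.

Fix distinct unit vectors $x_1,\dots,x_k$. By (4) and Lemma 6(b), both $E\sum_i\|x_h-X_i\|^{-2}$ and $E\|\nabla f_1(x_h)\|^2$ are bounded. Hence, with probability at least $1/2$, $\nabla f_1$ is bounded by a constant on balls of a fixed radius about the $x_h$.

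A regular tetrahedron with centre $x_h$ and circumradius $r$ has a potential with zero gradient at $x_h$, and with Hessian at least $4I/(3r^2)$ there. On a concentric sphere of radius $cr$, its outward derivative is at least $c'/r$. For a small fixed $r$, this exceeds the combined contribution of $f_1$ and of the tetrahedra placed at the other $x_h$.

These strict inequalities survive small displacements of the vertices. The reserved observations fall in the required positions with probability bounded away from zero, independently of $f_1$. When they do, each of the $k$ spheres encloses a local minimum of $f$ and no observation. ∎
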